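# Exponentially Slow Convergence of the Asynchronous Stochastic Gradient Descent on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the asynchronous stochastic gradient descent (ASGD) takes to reach its steady state in dimension $d$, when the Hessian of the loss lies between $\mu I$ and $LI$ and the gradient noise is isotropic and Gaussian. Let $\eta$ be the learning rate and $m$ the expected staleness. For the stochastic modified equation of An, Lu and Ying, we prove that the worst-case mixing time is $O(\log d)$ when $\eta mL\le1$, and is $e^{\Theta(d)}$ when $\eta mL$ exceeds a constant. This constant is absolute for $L\ge2\mu$ and finite for every $L>\mu$, so the slow losses can be arbitrarily close to an isotropic quadratic. For the algorithm itself we prove the lower bound $e^{c\min(d,m)}$. On the same losses, the mixing time of stochastic gradient descent is logarithmic in $d$.

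## 1. Introduction

Large models are often trained by running stochastic gradient descent (SGD) on many workers at once. In the asynchronous version (ASGD), no worker waits for another, so each gradient is applied to a parameter that has moved since it was read. A basic question is how much this staleness can change the long-time behavior of the iterates.

Much of the theory bounds the loss or the gradient norm. With $m$ workers and an $L$-smooth loss, such bounds typically use learning rates of order $1/(mL)$ or smaller [1, 2]. They do not describe how the distribution of the iterates approaches its steady state.

That question is naturally posed for stochastic modified equations (SME) [3]. Mitliagkas et al. [4] observed that geometric staleness acts like momentum in expectation. An, Lu and Ying [5] derived the corresponding SME, a Langevin-type system with the noise in the position equation. For nonlinear gradients it has no known explicit steady state, and they left its ergodicity open. Zhu and Ying [6] proved exponential convergence for perturbations of an isotropic quadratic that shrink with the dimension. They concluded that ASGD is more efficient than SGD once the number of workers exceeds the expected staleness. Monmarché's contraction theory [7] does not depend on where the noise acts, and gives dimension-free Wasserstein rates for strongly convex losses when the friction is large, that is, when the staleness is small.

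At small friction the contraction property fails [7], but this alone says little about the true rate. It fails equally for the usual kinetic Langevin equation, which has the same drift and still converges at a dimension-free rate for every friction (Cao, Lu and Wang [8]). For quadratic losses the two equations are linearly equivalent. One might therefore expect the rate in [6] to extend to all strongly convex losses.

This paper shows that it does not. There are two obstacles to proving slow convergence. The loss has no barrier and the noiseless dynamics is globally exponentially stable, so a second long-lived state has to be created by the noise. That state must then be controlled for an exponentially long time without knowing the steady state. Our conclusions are as follows.

- For every condition number $L/\mu>1$ and all sufficiently large staleness, some strongly convex loss gives the SME two states that each last for a time $e^{cd}$. For ASGD itself they last for $e^{c\min(d,m)}$ (Theorem 3.1).
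- The SME is ergodic for every smooth strongly convex loss, at a rate of at least $e^{-Cd}$. The lower bound is therefore sharp (Theorem 3.2 and Corollary 3.3).
- For $L\ge2\mu$, the change from logarithmic to exponential mixing time occurs at $\eta m\asymp1/L$ (Remark 3.4).
- ASGD can be exponentially slower than both SGD and momentum SGD (Remarks 3.5 and 3.6).

Our loss works as a heat engine. Sustaining an oscillation with two temperatures is an old idea in physics. It goes back to the maser of Scovil and Schulz-DuBois [9] and has mechanical versions [10, 11]. Noise-induced periodicity is also known in mean-field diffusions [12]. Here we show that staleness produces the effect from isotropic noise and a strongly convex, nearly quadratic potential. It differs from the cycles of the discrete heavy-ball method [13], which need no noise and disappear in continuous time.

Section 2 sets up the equations and Section 3 states the results. The lower bound is proved in Section 4 and the upper bounds in Section 5.

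## 2. The modified equation of ASGD and its PDE

Let $\mathcal F_d(\mu,L)$ be the set of $f\in C^2(\mathbb R^d)$ with $\mu I\preceq\nabla^2f\preceq LI$, normalized by $f(0)=0$ and $\nabla f(0)=0$. The ASGD iteration is
$$\theta_{k+1}=\theta_k-\eta(g_k+\sigma\xi_k),\qquad g_k=\nabla f(\theta_{k-\tau_k}),\tag{2.1}$$
with $\theta_k=\theta_0$ for $k<0$. Here $\sigma>0$, and the $\xi_k$ are i.i.d. standard Gaussian vectors, independent of the staleness $\tau_k$. We allow two models of staleness.

- **(M1)** The $\tau_k$ are i.i.d. with $\mathbb P(\tau_k=l)=(1-\kappa)\kappa^l$. Following [6], we call $m=1/(1-\kappa)$ the expected staleness.
- **(M2)** There are $m$ workers with i.i.d. exponential computing times, all starting from $\theta_0$. Thus at step $k$ a uniformly chosen worker returns its gradient and reads $\theta_{k+1}$.

Let $\bar g_k$ be the expectation of $g_k$ given the first $k$ steps. The increment $\bar g_{k+1}-\bar g_k$ equals $(\nabla f(\theta_{k+1})-\bar g_k)/m$ in (M1) and $(\nabla f(\theta_{k+1})-g_k)/m$ in (M2). Set
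$$\gamma=\frac1{\sqrt{\eta m}},\qquad\delta=\frac1{\gamma m},\qquad a=\frac{\sigma\eta}{\sqrt\delta},\qquad y_k=-\frac{\bar g_k}\gamma,\qquad\Delta_k=\frac{g_k-\bar g_k}\gamma .$$
Writing the Gaussian noise as increments of a Brownian motion $B$, we obtain exactly
$$\begin{aligned}\theta_{k+1}&=\theta_k+\delta y_k-\delta\Delta_k+a(B_{(k+1)\delta}-B_{k\delta}),\\ y_{k+1}&=y_k-\delta\nabla f(\theta_{k+1})-\delta\gamma y_k+\iota\,\delta\gamma\Delta_k,\end{aligned}\tag{2.2}$$
where $\iota=0$ in (M1) and $\iota=1$ in (M2). The $\Delta_k$ are martingale differences, and $y_0=-\nabla f(\theta_0)/\gamma$. With $t=k\delta$, the continuous-time counterpart is the SME of [5, 6],
$$d\Theta_t=Y_t\,dt+a\,dB_t,\qquad dY_t=-\nabla f(\Theta_t)\,dt-\gamma Y_t\,dt.\tag{2.3}$$
A time interval of length $1/\gamma$ corresponds to $m$ steps. The law $p$ of $(\Theta_t,Y_t)$ is a weak solution of
$$\partial_tp+y\cdot\nabla_\theta p-\nabla f\cdot\nabla_yp=\gamma\nabla_y\cdot(yp)+\tfrac{a^2}2\Delta_\theta p .$$

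Replacing $f(\theta)$ by $\lambda^{-2}f(\lambda\theta)$ and $(\Theta,Y)$ by $(\Theta,Y)/\lambda$ preserves $\mathcal F_d(\mu,L)$ and divides $a$ by $\lambda$. We therefore choose the unit of length so that
$$a^2=2\gamma .$$
We write $z=(\theta,y)$ and denote the transition kernel of (2.3) by $P_t(z,\cdot)$. Total variation distance takes values in $[0,1]$.

## 3. Main results and proof sketch

Our main theorem gives two runs, on the same loss, that can be told apart from their first coordinate for an exponentially long time.

**Theorem 3.1.** *Let $0<\mu<L$. There are $\gamma_0,C_0>0$, which depend only on $L/\mu$ and are absolute if $L\ge2\mu$, such that the following holds for every $0<\gamma\le\gamma_0\sqrt L$. There are positive constants $c,x_0,x_1,d_0$ depending only on $(\mu,L,\gamma)$, and for every $d\ge d_0$ a smooth loss*
$$f(\theta)=\tfrac12\theta\cdot A\theta+W(\theta)\in\mathcal F_d(\mu,L),\qquad\mu I\preceq A\preceq LI,\qquad\sup\|\nabla^2W\|\le C_0\gamma\sqrt L,$$
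*with these properties.*

*(a) Let $T=e^{cd}$, and solve (2.3) with $Y_0=-\nabla f(\Theta_0)/\gamma$. Each of the following holds with probability at least $1-1/T$.*

- *If $\Theta_0=0$, then $|\Theta_t\cdot e_1|\le\frac12x_1\sqrt d$ for all $t\le T$.*
- *If $\Theta_0=x_0\sqrt d\,e_1$, then $|\Theta_t\cdot e_1|\ge x_1\sqrt d$ somewhere in every subinterval of $[0,T]$ of length $1/\gamma$.*

*(b) If $m\ge d_0$, the same statements hold for the ASGD iterates $\Theta_t=\theta_{\lfloor t/\delta\rfloor}$, under either (M1) or (M2), with $T=e^{c\min(d,m)}$.*

The next theorem gives the matching upper bounds. Its part (b) combines the known contraction argument (see [7]) with a dimension-free smoothing estimate.

**Theorem 3.2.** *Let $0<\mu\le L$ and $\gamma>0$. For every $f\in\mathcal F_d(\mu,L)$, equation (2.3) has a unique steady state $\pi$. There are $c,C>0$ depending only on $(\mu,L,\gamma)$ such that:*

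*(a) $\|P_t(z,\cdot)-\pi\|_{TV}\le C(1+|z|^2/d)\exp(-e^{-Cd}\,t)$.*

*(b) $\|P_t(z,\cdot)-\pi\|_{TV}\le C(|z|+\sqrt d)\,e^{-ct}$ if $\gamma>\sqrt L-\sqrt\mu$. The same holds for every $\gamma$ if $f=\frac12\theta\cdot A\theta+W$ with $\mu I\preceq A\preceq LI$ and $\sup\|\nabla^2W\|\le\frac12\gamma\sqrt\mu$.*

Define the worst-case mixing time by
$$t_{\rm mix}(d)=\sup_{f\in\mathcal F_d(\mu,L)}\inf\big\{t:\ \|P_t(z,\cdot)-\pi\|_{TV}\le\tfrac14\text{ for all }|z|\le d\big\}.$$

**Corollary 3.3.** *Fix $\mu<L$ and $\gamma=(\eta m)^{-1/2}$. As $d\to\infty$,*
$$t_{\rm mix}(d)=\begin{cases}O(\log d)&\text{when }\ \eta m(\sqrt L-\sqrt\mu)^2<1,\\ e^{\Theta(d)}&\text{when }\ \eta mL\ge\gamma_0^{-2}.\end{cases}$$
*For the losses of Theorem 3.1, the Poincaré constant of $\pi$ is at least $e^{\Omega(d)}$.*

**Remark 3.4. Where is the transition?** For $L\ge2\mu$, mixing is logarithmic when $\eta mL\le1$ and exponential when $\eta mL$ exceeds an absolute constant. In the setting of perturbed quadratics, with $L/\mu>1$ fixed, Hessian perturbations of size $\frac12\gamma\sqrt\mu$ preserve a dimension-free rate, and a constant multiple of this size can destroy it. We do not determine the exact critical value of $\eta mL$, or its order as $L/\mu\to1$.

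**Remark 3.5. Do enough workers make ASGD more efficient than SGD?** Not for convergence to the steady state. For $\eta\le1/L$, two SGD runs with the same noise approach each other by a factor $1-\eta\mu$ per step, and one Gaussian step turns distance into total variation. With the parameters of Theorem 3.1(b), SGD thus mixes in $O(m\log(dm))$ steps. ASGD remembers its starting point for $\gamma m\,e^{c\min(d,m)}$ steps. For $m=d$, no polynomial gain in throughput makes up the difference. This concerns the distribution and not the value of the loss: both runs stay within $O(\sqrt d)$ of the minimizer.

**Remark 3.6. Is asynchrony the same as momentum?** The SME of momentum SGD has the drift of (2.3), with the noise in the $Y$ equation. For isotropic noise it converges on our losses at a dimension-free rate of order $\gamma$ [8]. So the equivalence in [4, 5] can be wrong by an exponential factor for non-quadratic losses. Our proof also shows that isotropy is essential in [8]. Theorem 3.1(a) holds for the momentum equation with noise $\sqrt{2\gamma}A^{1/2}dB_t$, whose covariance can have condition number arbitrarily close to one (see the end of Section 4).

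The idea of the proof is as follows. On a quadratic loss with small $\gamma$, every coordinate of $\Theta$ has stationary variance close to $1$, whatever its curvature. A coordinate of frequency $\omega$ then has energy close to $\omega^2$, so stiff directions are hotter than soft ones. We couple one coordinate $x$ of frequency $n$ to about $d/2$ pairs of coordinates with frequencies near $n$ and $n+1$. Through the resonance
$$n\cdot(n+1)-n\cdot n=n,$$
part of the heat flowing within each pair is passed to $x$, which feels a negative friction. We make this stronger than the true friction, and switch the coupling off near $x=0$. Rest and oscillation are then both stable. Moving between them requires a large deviation of the noise.

## 4. Proof of Theorem 3.1

Choose an even $n\ge2$ with $(n+2)^2/(n-1)^2\le L/\mu$, taking $n=10$ if $L\ge2\mu$. Put $n'=n+1$. If $(\Theta_t,Y_t)$ solves (2.3) for $(f,\gamma)$, then $(\Theta_{\lambda t},\lambda Y_{\lambda t})$ solves it for $(\lambda^2f,\lambda\gamma)$, and the normalization $a^2=2\gamma$ is preserved. The same rescaling applies to (2.2). So we may assume $L=(n+2)^2$ and $\mu\le(n-1)^2$.

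The remaining parameters are chosen in this order: a large $K$ depending only on $n$, any $\gamma\le K^{-3}$, a small $s>0$, and a large $N=\lfloor(d-1)/2\rfloor$. Put
$$\rho=K\gamma .$$
Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $n$. The notation $O_*(\cdot)$ also allows dependence on $K$ and $\gamma$, but not on $s$ or $N$.

### 4.1 The response of the free coordinates

By the *free equation* we mean (2.3) for the loss $\frac12\theta\cdot A\theta$ with $A$ diagonal. Its drift matrix is $Q=\begin{pmatrix}0&I\\-A&-\gamma I\end{pmatrix}$. A coordinate has *frequency* $\omega$ if its entry in $A$ is $\omega^2+\gamma^2/4$. All frequencies below lie in $[1,n+2]$, so $\|e^{tQ}\|\le Ce^{-\gamma t/2}$. The first row of the corresponding $2\times2$ block of $e^{tQ}$ is $(R_\omega'+\gamma R_\omega,\ R_\omega)$, where
$$R_\omega(t)=e^{-\gamma t/2}\,\frac{\sin\omega t}\omega .$$
The stationary moment equations of this coordinate give $\mathbb E[\Theta Y]=-\gamma$ and $\mathbb E[\Theta^2]=1+\gamma^2/(\omega^2+\gamma^2/4)$. Its stationary covariance therefore satisfies
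$$\Gamma_\omega(t):=\mathbb E[\Theta_t\Theta_0]=e^{-\gamma t/2}\cos\omega t+O(\gamma),\qquad t\ge0.\tag{4.1}$$

For $r\in[-1,1]$, a *pair of type $r$* consists of two coordinates with frequencies $\omega=(1+\rho r)n$ and $\omega'=(1+\rho r)n'$. Let $U(t)\in\mathbb R^2$ be its stationary position, and set
$$R^r=\operatorname{diag}(R_\omega,R_{\omega'}),\qquad b(u)=\cos u^1\cos u^2,\qquad\chi^r(t)=\mathbb E\big[\nabla b(U(t))\cdot R^r(t)\nabla b(U(0))\big].$$
For centered jointly Gaussian $\xi,\xi'$ with common variance $v$ and covariance $\Gamma$, we have $\mathbb E[\sin\xi\sin\xi']=e^{-v}\sinh\Gamma$ and $\mathbb E[\cos\xi\cos\xi']=e^{-v}\cosh\Gamma$. Hence
$$\chi^r=e^{-\Gamma_\omega(0)-\Gamma_{\omega'}(0)}\big(R_\omega\sinh\Gamma_\omega\cosh\Gamma_{\omega'}+R_{\omega'}\cosh\Gamma_\omega\sinh\Gamma_{\omega'}\big).\tag{4.2}$$

Fix a smooth even probability density $w$ supported in $[-1,1]$ with $w(0)=1$, and let $\hat w(u)=\int w(r)\cos(ur)\,dr$. The averaged response is $\chi=\int\chi^r\,w(r)\,dr$. Averaging over $r$ shortens the memory from $1/\gamma$ to $1/\rho$. To describe $\chi$, define for $q\in[0,1]$
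$$\Phi(q,t)=e^{-2}\Big[\frac{\sin nt}n\sinh(q\cos nt)\cosh(q\cos n't)+\frac{\sin n't}{n'}\cosh(q\cos nt)\sinh(q\cos n't)\Big].$$
This function is smooth, and it is odd and $2\pi$-periodic in $t$. Write $\Phi(q,t)=\sum_{l\ge1}\phi_l(q)\sin lt$ and $\phi_l=\phi_l(1)$. Set
$$\chi_0(t)=\sum_{l\ge1}\phi_l\,\hat w(l\rho t)\sin lt,\qquad(\mathcal Th)(t)=\sum_{l\ge1}\frac{\phi_l}{2l}\int_0^{2\pi}\sin(lt')\,h(t-t')\,dt' .$$
We need three facts, which are proved in Appendix A.

**Proposition 4.1.**

*(a) $\phi_n<0$.*

*(b) $|\chi_0(t)|\le C(1+\rho t)^{-3}$, and $\rho\int_0^\infty|\chi-\chi_0|\,dt=O(1/K)$.*

*(c) For bounded $2\pi$-periodic $h$, $\ \rho\int_0^\infty\chi_0(t')h(t-t')\,dt'=(\mathcal Th)(t)+O(\rho\|h\|_\infty)$.*

### 4.2 The loss function

For a sinusoid $X_0(t)=\operatorname{Re}(Z_0e^{int})$, direct integration gives
$$\mathcal TX_0=\nu X_0',\qquad\nu=-\frac{\pi\phi_n}{2n^2}.$$
By Proposition 4.1(a), $\nu>0$. This is the negative friction. Put $G=3/\nu$.

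Let $\psi\in C_c^\infty(\mathbb R)$ vanish on $[-\varepsilon_0,\varepsilon_0]$, with $0\le\psi'\le1$ on $[-3,3]$ and $\psi'(X)=1$ for $2\varepsilon_0\le|X|\le3$. Suppose $1\le|Z_0|\le3$. Then $\mathcal T(\psi(X_0))=\nu X_0'+O(\varepsilon_0)$. Over one period, $\int X_0'^2=\pi n|Z_0|^2$ and $\int(1-\psi'(X_0))|X_0'|\le8\varepsilon_0$. Therefore, for every $t_0$,
$$\int_{t_0}^{t_0+2\pi/n}X_0'\Big[-X_0'+G\psi'(X_0)\,\mathcal T(\psi(X_0))\Big]dt=2\pi n|Z_0|^2+O(\varepsilon_0)\ge1,\tag{4.3}$$
provided $\varepsilon_0$ is small in terms of $n$. Fix such $\varepsilon_0$ and $\psi$. Also fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(S)=S$ on $[-1,1]$.

Write $\theta=(x,u_1,\dots,u_N)$ with $u_j\in\mathbb R^2$, adding one idle coordinate if $d$ is even. Define $A$ by giving frequency $n$ to $x$ and to the idle coordinate, and making $u_j$ a pair of type $r_j$. Here $r_j$ is the $j/(N+1)$ quantile of $w$, so the empirical measure of the $r_j$ converges weakly to $w$. Let $\bar b_j$ be the mean of $b$ for the stationary pair of type $r_j$. Define
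$$W(\theta)=\alpha s^2N\,\psi(X)\zeta(S),\qquad X=\frac x{s\sqrt N},\qquad S=\frac1{sN}\sum_{j=1}^N\big(b(u_j)-\bar b_j\big),\qquad\alpha=\sqrt{G\gamma\rho}.$$
Its gradient is
$$\partial_xW=\alpha s\sqrt N\,\psi'(X)\zeta(S),\qquad\nabla_{u_j}W=\alpha s\,\psi(X)\zeta'(S)\nabla b(u_j).\tag{4.4}$$
We have $|\nabla X|,|\nabla S|\le1/(s\sqrt N)$ and $\|\nabla^2S\|\le2/(sN)$. It follows that
$$|\nabla W|\le C\alpha s\sqrt N,\qquad\|\nabla^2W\|\le C\alpha=C\sqrt{GK}\,\gamma .$$
For large $K$, both $\rho$ and $\alpha$ are small. Since $W$ vanishes near $0$, the loss $f=\frac12\theta\cdot A\theta+W$ lies in $\mathcal F_d(\mu,L)$ and has the form claimed in the theorem.

### 4.3 Typical noise

Let $V(t)=(V_x,V_1,\dots,V_N,\dots)$ be the position of the free equation started at $z=0$. For $t'\le t$ put
$$\chi_N(t,t')=\frac1N\sum_{j=1}^N\nabla b(V_j(t))\cdot R^{r_j}(t-t')\nabla b(V_j(t')).$$

**Lemma 4.2.** *For each $s\in(0,1)$ there are $T_1,c>0$, independent of $N$, such that for large $N$ the following holds with probability at least $1-e^{-cN}$. For all $t\le e^{cN}$,*
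$$|V(t)|\le C\sqrt N,\qquad|V_x(t)|\le s^2\sqrt N,\tag{4.5}$$
*and for all $T_1\le t'\le t\le e^{cN}$,*
$$\Big|\frac1N\sum_j\big(b(V_j(t))-\bar b_j\big)\Big|\le s^2,\qquad|\chi_N(t,t')-\chi(t-t')|\le s^2e^{-\gamma(t-t')/4}.\tag{4.6}$$

*Proof.* Let $\hat U$ be the stationary solution of the free equation driven by the same Brownian motion, and let $U$ be its position. With $U$ in place of $V$ in $\chi_N$, consider
$$F_1=\frac{U_x(t)}{\sqrt N},\qquad F_2=\frac1N\sum_j\big(b(U_j(t))-\bar b_j\big),\qquad F_3=e^{\gamma(t-t')/4}\big(\chi_N(t,t')-\chi(t-t')\big).$$
These are Lipschitz functions of $(U(t)/\sqrt N,\ U(t')/\sqrt N,\ t-t')$, uniformly in $N$.

The means of $F_1$ and $F_2$ vanish. By (4.2), the functions $r\mapsto e^{\gamma t/4}\chi^r(t)$, $t\ge0$, are uniformly bounded and equicontinuous. So the mean of $F_3$ tends to zero as $N\to\infty$, uniformly in $t-t'$. The processes $U_j$ are independent. For fixed $t,t'$ and large $N$, Hoeffding's inequality and Gaussian tail bounds thus give
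$$|F_1|,|F_2|,|F_3|\le s^2/3,\qquad|\hat U(t)|\le C\sqrt N,$$
outside an event of probability $Ce^{-c'N}$, for some $c'\in(0,1)$ independent of $N,t,t'$.

To pass to all times, apply Doob's inequality to $\exp(|B_t|^2/4t_\circ)$:
$$\mathbb P\Big(\sup_{t\le t_\circ}|B_t|^2\ge4t_\circ d\Big)\le2^{d/2}e^{-d}\le e^{-d/2}.\tag{4.7}$$
Consider an interval of length $t_\circ\le1$ at whose left endpoint $|\hat U|\le C\sqrt N$. Outside the corresponding event (4.7), Grönwall's inequality shows that $\hat U$ moves by at most $C\sqrt{t_\circ N}$ on this interval. Choose $t_\circ$, independent of $N$, so small that rounding $t,t'$ down to $t_\circ\mathbb Z$ then changes each $F_i$ by at most $s^2/3$. Take a union bound over pairs of grid points, with $c=c'/4$. It gives $|F_i|\le2s^2/3$ and $|\hat U|\le C\sqrt N$ up to time $e^{cN}$, with failure probability $o(e^{-cN})$.

Finally, $U(t)-V(t)$ is the position of $e^{tQ}\hat U(0)$, and has norm at most $Ce^{-\gamma t/2}\sqrt N$. This proves the first bound of (4.5), and proves (4.6) for a large enough $T_1$. The $x$-component of $U-V$ is bounded, for all times, by a constant times the norm of a two-dimensional Gaussian vector with bounded covariance. It exceeds $s^2\sqrt N/3$ with exponentially small probability. Decreasing $c$ if necessary completes the proof. ∎

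### 4.4 Two stable states

The next lemma is deterministic. It allows an error term so that it also applies to the discrete algorithm. Let $R(t)$ be the diagonal matrix formed by the $R_\omega(t)$ of all coordinates. Let $\theta^0(t)$ be the position of $e^{tQ}z_0$, where $z_0=(\theta_0,-\nabla f(\theta_0)/\gamma)$.

**Lemma 4.3.** *If $K$ is large and $s$ is small, there is $X_*$, independent of $N$, with the following property. Suppose that $V$ satisfies (4.5) and (4.6) up to time $T$, and that a measurable path $\theta(t)$ satisfies on $[0,T]$*
$$\theta(t)=\theta^0(t)+V(t)-\int_0^tR(t-t')\nabla W(\theta(t'))\,dt'+\mathcal E(t),\qquad|\mathcal E(t)|\le s^2\sqrt N.\tag{4.8}$$

*(i) If $\theta_0=0$, then $|X(t)|\le2s$ on $[0,T]$.*

*(ii) If $\theta_0=\lambda e_1$ with $\lambda\ge X_*s\sqrt N$, then $|X(t)|\ge1$ somewhere in every subinterval of $[0,T]$ of length $2\pi/n$.*

*Proof.* Put $\tilde X=(x-V_x-\mathcal E_x)/(s\sqrt N)$, so that $|X-\tilde X|\le2s$. By (4.4) and (4.8), $\tilde X$ has an absolutely continuous derivative and
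$$\tilde X''+\gamma\tilde X'+(n^2+\gamma^2/4)\tilde X=-\alpha\psi'(X)\zeta(S).\tag{4.9}$$
In case (i) the initial data vanish, and the right side vanishes as long as $|\tilde X|\le\varepsilon_0-2s$. Hence $\tilde X\equiv0$ when $2s<\varepsilon_0$.

For (ii), take $X_*$ beyond the support of $\psi$. Then $\nabla f(\theta_0)=A\theta_0$, and $\theta^0(t)$ is parallel to $e_1$.

*Step 1: eliminating the pairs.* We have $u_j=V_j+v_j+\mathcal E_j$, where
$$v_j(t)=-\alpha s\int_0^tR^{r_j}(t-t')\nabla b(u_j(t'))\,h(t')\,dt',\qquad h=\psi(X)\zeta'(S).$$
Since $h=O(1)$, we get $|v_j|=O_*(s)$ uniformly in $j$ and $t$. Also $N^{-1}\sum_j|\mathcal E_j|\le s^2$. Expand
$$b(u_j)=b(V_j)+\nabla b(V_j)\cdot v_j+O(|v_j|^2+|\mathcal E_j|),$$
and replace $\nabla b(u_j(t'))$ by $\nabla b(V_j(t'))$ in $v_j$. The resulting errors average to $O_*(s^2)$ over $j$. Thus
$$S(t)=\frac1{sN}\sum_j\big(b(V_j(t))-\bar b_j\big)-\alpha\int_0^t\chi_N(t,t')h(t')\,dt'+O_*(s).$$

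Both $\chi_N(t,t')$ and $\chi(t-t')$ are $O(e^{-\gamma(t-t')/2})$. For $t\ge T_2:=T_1+(2/\gamma)\log(1/s)$, the times $t'<T_1$ therefore contribute $O_*(s)$. By (4.6),
$$S(t)=-\alpha\int_0^t\chi(t')h(t-t')\,dt'+O_*(s),\qquad t\ge T_2.\tag{4.10}$$
Proposition 4.1(b) gives $\int_0^\infty|\chi|=O(1/\rho)$. For small $s$ it follows that $S=O(\alpha/\rho)=O(K^{-1/2})$, so $|S|<1$. Hence $\zeta(S)=S$ and $h=\psi(X)$ for $t\ge T_2$. Since $\alpha^2/\rho=G\gamma$, the right side of (4.9) is $O(\gamma)$ for these times.

Put $t_K=1/(\gamma\sqrt K)=\sqrt K/\rho$ and $T_3=T_2+t_K$. By Proposition 4.1(b), replacing $\rho\chi$ by $\rho\chi_0\mathbf 1_{[0,t_K]}$ costs $O(1/K)$ in $L^1$. Insert (4.10) into (4.9), and take $s$ so small that all $O_*(s)$ terms are at most $\gamma/K$. For $t\ge T_3$ we obtain
$$\tilde X''+n^2\tilde X=\gamma\Big[-\tilde X'+G\psi'(\tilde X)\,\rho\!\int_0^{t_K}\!\chi_0(t')\psi(\tilde X(t-t'))\,dt'+O\big(K^{-1}+\gamma|\tilde X|\big)\Big].\tag{4.11}$$

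*Step 2: the energy gained in one period.* Introduce the complex amplitude $Z=(\tilde X-i\tilde X'/n)e^{-int}$. It satisfies
$$Z'=-\frac in(\tilde X''+n^2\tilde X)e^{-int},\qquad\frac{n^2}2\big(|Z|^2\big)'=\tilde X'(\tilde X''+n^2\tilde X).$$
By Step 1,
$$|Z'|\le C\gamma(1+|Z|),\qquad t\ge T_2.\tag{4.12}$$

Suppose that $T_3\le t_0\le T-2\pi/n$ and $1\le|Z(t_0)|\le3$. Let $X_0(t)=\operatorname{Re}(Z(t_0)e^{int})$. Since $\gamma t_K=K^{-1/2}$, applying Grönwall's inequality to (4.12) forward and backward gives
$$|\tilde X-X_0|+|\tilde X'-X_0'|=O(K^{-1/2})\quad\text{on }[t_0-t_K,\ t_0+2\pi/n].$$
By Proposition 4.1(b) and (c), on $[t_0,t_0+2\pi/n]$ the bracket in (4.11) equals
$$-X_0'+G\psi'(X_0)\,\mathcal T(\psi(X_0))+O(K^{-1/2}).$$
Now (4.3) yields
$$\frac{n^2}2\Big(|Z(t_0+2\pi/n)|^2-|Z(t_0)|^2\Big)\ge\gamma\big(1-O(K^{-1/2})\big)>0,\tag{4.13}$$
provided $K$ is large in terms of $n$ alone.

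*Step 3: the oscillation persists.* The right side of (4.9) is always $O(\alpha)$, so by Duhamel's formula it contributes $O_*(1)$ to $Z$. The homogeneous solution contributes a term of modulus at least $C^{-1}e^{-\gamma t/2}X_*$. Choose $X_*$ so large that $|Z|\ge2$ on $[0,T_3]\cap[0,T]$. None of the earlier constants depends on $X_*$.

By induction, $|Z|\ge2$ at all times $T_3+2\pi k/n\le T$. Indeed, a value in $[2,3]$ increases over one period by (4.13), and a value above $3$ stays above $2$ by (4.12). Using (4.12) between these times, we get $|Z|\ge3/2$ on all of $[0,T]$.

By (4.9), it follows that $|Z'/Z|=O(\alpha+\gamma)$ on $[0,T]$. The argument of $Ze^{int}$ therefore increases at speed at least $n/2$. So $Ze^{int}$ is real at some time in every interval of length $2\pi/n$. At that time $|X|\ge|Z|-2s\ge1$. ∎

**The proof of Theorem 3.1.** By Duhamel's formula, the solution of (2.3) satisfies (4.8) with $\mathcal E=0$. Part (a) follows from Lemmas 4.2 and 4.3, taking $s\le1/8$, $x_0=X_*s$ and $x_1=s/2$, and noting that $2\pi/n\le1/\gamma$. The constants $\gamma_0=K^{-3}/(n+2)$ and $C_0$ depend only on $n$.

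For (b) we verify (4.8) for the iterates. Constants may now depend on everything except $d$ and $m$. Let $z(t)=z_{\lfloor t/\delta\rfloor}$ and $F(z)=(y,-\nabla f(\theta)-\gamma y)$, and define the defect
$$D(t)=z(t)-z_0-\int_0^tF(z(t'))\,dt'-a(B_t,0).$$
By variation of constants, the identity in (4.8) holds with $\mathcal E(t)$ equal to the position of
$$e^{tQ}D(t)-\int_0^tQe^{(t-t')Q}\big(D(t)-D(t')\big)dt'.$$
Since $D(0)=0$ and $e^{tQ}$ decays exponentially, there is $\varepsilon>0$ with the following property. If $D$ oscillates by at most $\varepsilon\sqrt N$ on each subinterval of $[0,t]$ of length at most one, then $|\mathcal E(t)|\le s^2\sqrt N$. In that case (4.5), (4.8) and the bound on $\nabla W$ also give $|\theta(t)|\le C_1\sqrt N$, for a constant $C_1$.

Let $k_*$ be the first $k$ with $|\theta_k|>C_1\sqrt N$. For $k<k_*$, the vectors $y_k$, $\Delta_k$ and $F(z_k)$ have norm at most $C\sqrt N$. By (2.2),
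$$D((k+1)\delta)-D(k\delta)=\delta\big(-\Delta_k,\ \iota\gamma\Delta_k+\nabla f(\theta_k)-\nabla f(\theta_{k+1})\big),$$
$$D(t)-D(k\delta)=-(t-k\delta)F(z_k)-a(B_t-B_{k\delta},0),\qquad k\delta\le t<(k+1)\delta .$$

We use Pinelis' inequality [14, Theorem 3.5]. A martingale $M$ in a Hilbert space, started at $0$ and with increments bounded in norm by $\beta$, satisfies
$$\mathbb P\Big(\max_{j\le J}|M_j|\ge r\Big)\le2e^{-r^2/(2J\beta^2)}.$$
Fix a small $\varepsilon'>0$. Apply the inequality to the increments $\delta\Delta_k\mathbf 1_{k<k_*}$, from each starting index $k\le T/\delta$, with $J=\lceil2/\delta\rceil$ and $\beta=C\delta\sqrt N$. Recall that $1/\delta=\gamma m$. All the resulting partial sums have norm at most $\varepsilon'\sqrt N$, outside an event of probability $CTme^{-c'm}$.

Next apply (4.7) on a fixed fine grid, with $m$ so large that $\delta$ is below its mesh. Outside an event of probability $CTe^{-d/2}$, we have $|B_t-B_{t'}|\le\varepsilon'\sqrt N$ whenever $t,t'\le T$ and $|t-t'|\le\delta$.

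Work outside these two events and on the event of Lemma 4.2. For steps up to time $\min(T,k_*\delta)$ we have $|\theta_{k+1}-\theta_k|\le C(\delta+\varepsilon')\sqrt N$. Hence $D$ oscillates by at most $C(\delta+\varepsilon')\sqrt N$ on subintervals of $[0,\min(T,k_*\delta)]$ of length at most one, with $C$ independent of $\varepsilon'$. This is below $\varepsilon\sqrt N$ for small $\varepsilon'$ and large $m$.

Thus $|\theta(t)|\le C_1\sqrt N$ on that closed interval, which forces $k_*\delta>T$. So (4.8) holds on $[0,T]$ and Lemma 4.3 applies. For $T=e^{c\min(d,m)}$, with $c$ small and $d,m$ large, the total failure probability is at most $1/T$. ∎

In the proof of (a), the form of the noise matters only through (4.1) and the Gaussian estimates of Lemma 4.2. For the momentum equation of Remark 3.6, the free coordinates are again independent, with $\mathbb E[\Theta^2]=1$ and $\mathbb E[\Theta Y]=0$. Then $\Gamma_\omega=R_\omega'+\gamma R_\omega$, so (4.1) still holds, and the same construction and proof apply.

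## 5. Proofs of Theorem 3.2 and Corollary 3.3

In this section constants depend only on $(\mu,L,\gamma)$. For two paths, write $p=\tilde\Theta-\Theta$ and $q=\tilde Y-Y$. Then $\nabla f(\tilde\Theta_t)-\nabla f(\Theta_t)=J_tp$ for a symmetric matrix with $\mu I\preceq J_t\preceq LI$.

The first lemma is a dimension-free smoothing estimate. It uses coupling by change of measure, as in [15]. Here the noise reaches $Y$ only through the nonlinear term, so we use a feedback control.

**Lemma 5.1.** *Let $z_t$ solve (2.3) from $z$. For each $\tilde z$ there is a random variable $\Lambda\ge0$ such that*
$$\mathbb E\Lambda=1,\qquad\mathbb E\Lambda^2\le e^{C|z-\tilde z|^2},\qquad P_1\varphi(\tilde z)=\mathbb E[\Lambda\varphi(z_1)]\quad\text{for all bounded }\varphi .$$

*Proof.* Start a second path at $\tilde z$, with the same Brownian motion and an extra drift $u$ in the position equation. For $t<1$ take
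$$\hat q=\frac q{1-t},\qquad\hat p=p-\frac3\mu\hat q,\qquad u=-q-\frac{\lambda\hat p}{1-t}.$$
We have $p'=q+u$ and $q'=-J_tp-\gamma q$. With $\partial=(1-t)\frac d{dt}$, these become
$$\partial\hat q=-J_t\hat p-\Big(\frac3\mu J_t-1+\gamma(1-t)\Big)\hat q,\qquad\partial\hat p=-\lambda\hat p-\frac3\mu\partial\hat q .$$
For a large constant $\lambda$,
$$\tfrac12\partial\big(|\hat p|^2+|\hat q|^2\big)\le-2|\hat q|^2+C|\hat p||\hat q|-(\lambda-C)|\hat p|^2\le-\big(|\hat p|^2+|\hat q|^2\big).$$
Hence $|\hat p|+|\hat q|\le C(1-t)|z-\tilde z|$. The paths meet at time $1$, and $|u|\le C|z-\tilde z|$. Girsanov's theorem gives the claim with
$$\Lambda=\exp\Big(-\frac1a\int_0^1u\cdot dB-\frac1{2a^2}\int_0^1|u|^2dt\Big).\qquad∎$$

By Cauchy–Schwarz, $\mathbb E|\Lambda-1|\le(\mathbb E\Lambda^2-1)^{1/2}$ and $1\le\mathbb E[\min(\Lambda,1)]\,(1+\mathbb E\Lambda^2)$. Therefore
$$\|P_1(z,\cdot)-P_1(\tilde z,\cdot)\|_{TV}\le\min\Big\{C|z-\tilde z|,\ \ 1-\tfrac12e^{-C|z-\tilde z|^2}\Big\}.\tag{5.1}$$

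**The proof of Theorem 3.2.** (a) The Lyapunov function
$$H(z)=f(\theta)+\tfrac14|y|^2+\tfrac14|y+\gamma\theta|^2$$
is comparable to $|z|^2$. The generator of (2.3) maps it to
$$-\tfrac\gamma2\big(|y|^2+\theta\cdot\nabla f\big)+\tfrac{a^2}2\big(\Delta f+\tfrac12\gamma^2d\big)\le-cH+Cd .$$
With $a=0$, this computation also shows the global exponential stability of the noiseless dynamics. For $\mathcal V=H/d$ we get $P_1\mathcal V\le\lambda_0\mathcal V+C_2$, with $\lambda_0<1\le C_2$.

We follow the proof of Harris' theorem by Hairer and Mattingly [16], keeping track of $d$. Let $\Sigma=\mathcal V(z)+\mathcal V(\tilde z)$ and $\Sigma_0=4C_2/(1-\lambda_0)$. If $\Sigma<\Sigma_0$, then $|z-\tilde z|^2\le Cd$, and by (5.1) a maximal coupling succeeds with probability at least $\vartheta=\frac12e^{-Cd}$. Put $\beta=\vartheta/(2C_2)$, and use the metric $(2+\beta\Sigma)\mathbf 1_{z\ne\tilde z}$. After one step of the maximal coupling, the expected distance is at most
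$$\begin{cases}2-\vartheta+\beta\lambda_0\Sigma&\text{if }\Sigma<\Sigma_0,\\ 2+\tfrac12\beta(1+\lambda_0)\Sigma&\text{if }\Sigma\ge\Sigma_0.\end{cases}$$
Both quantities are at most $(1-c\vartheta)(2+\beta\Sigma)$.

So $P_1$ contracts the associated transport distance. This is the total variation distance with weight $1+\beta\mathcal V$, which is complete. The fixed point $\pi$ satisfies $\int|z|^2d\pi\le Cd$, and it is invariant for every $P_t$ because $P_t$ commutes with $P_1$. Iterating the contraction gives (a). Since (a) holds for every $z$, the steady state is unique.

(b) Drive two solutions with the same noise. For a constant symmetric matrix $\mu I\preceq M\preceq LI$,
$$\frac d{dt}\Big(|q|^2+\gamma p\cdot q+\tfrac{\gamma^2}2|p|^2+p\cdot Mp\Big)=-\gamma\big(|q|^2+p\cdot J_tp\big)+2q\cdot(M-J_t)p .$$
The quadratic form on the left is comparable to $|p|^2+|q|^2$.

In the first case take $M=\sqrt{\mu L}\,I$. Since $|\sqrt{\mu L}-\lambda|\le(\sqrt L-\sqrt\mu)\sqrt\lambda$ on $[\mu,L]$, the last term is at most $(\sqrt L-\sqrt\mu)(|q|^2+p\cdot J_tp)$. In the second case take $M=A$. The last term is then at most $\frac\gamma2(|q|^2+p\cdot J_tp)$.

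In both cases $|z_t-\tilde z_t|\le Ce^{-ct}|z-\tilde z|$. Apply (5.1) over the last unit of time and integrate $\tilde z$ against $\pi$. ∎

**The proof of Corollary 3.3.** The upper bounds follow from Theorem 3.2. For the lower bound, let $z,\tilde z$ be the two starting points of Theorem 3.1(a). Both have norm $O(\sqrt d)$. Consider the event that the first coordinate reaches $x_1\sqrt d$ in absolute value during $[t,t+1/\gamma]$. By the Markov property, its probability is the expectation of a $[0,1]$-valued function of the state at time $t$. Hence
$$\|P_t(z,\cdot)-P_t(\tilde z,\cdot)\|_{TV}\ge1-2e^{-cd},\qquad t\le e^{cd}-1/\gamma,\tag{5.2}$$
which gives the lower bound on $t_{\rm mix}$.

Now suppose that $\operatorname{Var}_\pi\varphi\le C_P\int|\nabla\varphi|^2d\pi$ for all bounded Lipschitz $\varphi$, where $|\nabla\varphi|$ is the local slope. For bounded $\varphi$, the function $P_1\varphi$ is Lipschitz by (5.1). Lemma 5.1 and Cauchy–Schwarz give, for all $v,\tilde v\in\mathbb R^{2d}$,
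$$|\nabla P_1\varphi|^2\le C\big(P_1(\varphi^2)-(P_1\varphi)^2\big),\qquad(P_1\varphi(v))^2\le e^{C|v-\tilde v|^2}P_1(\varphi^2)(\tilde v).$$
If $\int\varphi\,d\pi=0$, the first inequality yields $\|P_1\varphi\|^2\le CC_P(\|\varphi\|^2-\|P_1\varphi\|^2)$ in $L^2(\pi)$. Therefore
$$\|P_k\varphi\|^2\le e^{-k/(1+CC_P)}\|\varphi\|^2 .$$
Apply the second inequality to $P_k\varphi$, and average $\tilde v$ over a ball of radius $C\sqrt d$ that carries half the mass of $\pi$. For $v\in\{z,\tilde z\}$ this gives
$$\|P_{k+1}(v,\cdot)-\pi\|_{TV}^2\le\exp\Big(Cd-\frac k{1+CC_P}\Big).$$
Comparing with (5.2) at $k=\lfloor e^{cd}/2\rfloor$, we find $C_P\ge e^{cd}/(Cd)$ for large $d$. ∎

## Appendix

### A. The proof of Proposition 4.1

**(a)** We have $\cosh(\cos t)=\sum_{k\text{ even}}p_ke^{ikt}$, where
$$p_k=I_{|k|}(1)=\sum_{j\ge0}\frac{2^{-|k|-2j}}{j!\,(j+|k|)!}>0$$
and $I_k$ is the modified Bessel function. Comparing the series term by term gives $p_{k+2}\le p_k/8$ for $k\ge0$. Since $\sin t\,\sinh(\cos t)=-\frac d{dt}\cosh(\cos t)$,
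$$e^2\Phi(1,t)=\sum_{k,l\text{ even}}p_kp_l\Big(\frac kn+\frac l{n'}\Big)\sin\big((kn+ln')t\big).$$

The terms with $kn+ln'=n$ and those with $kn+ln'=-n$ contribute equally to $\phi_n$. The integer solutions of the first equation are $l=jn$, $k=1-jn'$. As $n$ is even, both are even exactly when $j$ is odd. For these solutions,
$$\frac kn+\frac l{n'}=\frac{n'-j(2n+1)}{nn'} .$$
Pairing $j$ with $-j$, we obtain
$$\phi_n=\frac{2e^{-2}}{nn'}\sum_{j\ge1\text{ odd}}p_{jn}\Big[p_{jn'+1}\big(j(2n+1)+n'\big)-p_{jn'-1}\big(j(2n+1)-n'\big)\Big].$$
Now
$$\frac{j(2n+1)+n'}{j(2n+1)-n'}\le\frac{3n+2}n\le4,\qquad p_{jn'+1}\le\tfrac18\,p_{jn'-1}.$$
So every bracket is negative.

**(b)** Smoothness of $\Phi$ gives $|\phi_l(q)|+|\phi_l'(q)|\le Cl^{-2}$ on $[0,1]$. Smoothness of $w$ gives $|\hat w(l\rho t)|\le C(1+\rho t)^{-3}$. These prove the bound on $\chi_0$.

Let $q=e^{-\gamma t/2}$. By (4.1), (4.2) and $\gamma\le\rho$,
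$$\chi^r(t)=q\,\Phi\big(q,(1+\rho r)t\big)+O(\rho q).$$
Since $w$ is even, averaging over $r$ gives
$$\chi(t)=\sum_{l\ge1}q\,\phi_l(q)\,\hat w(l\rho t)\sin lt+O(\rho q).$$
Moreover $|q\phi_l(q)-\phi_l|\le Cl^{-2}\gamma t$. Therefore
$$\rho\int_0^\infty|\chi-\chi_0|\,dt\le C\rho\int_0^\infty\Big(\frac{\gamma t}{(1+\rho t)^3}+\rho e^{-\gamma t/2}\Big)dt\le C\Big(\frac1K+K^2\gamma\Big).$$
This is $O(1/K)$ because $\gamma\le K^{-3}$.

**(c)** Fix $l$ and $t$. Split the $2\pi$-periodic function $t'\mapsto\sin(lt')h(t-t')$ into its mean and a remainder. By Fourier inversion,
$$\rho\int_0^\infty\hat w(l\rho t')\,dt'=\frac{\pi w(0)}l=\frac\pi l .$$
So the mean contributes $\frac1{2l}\int_0^{2\pi}\sin(lt')h(t-t')\,dt'$. The remainder has a primitive that vanishes at $0$ and is bounded by $4\pi\|h\|_\infty$. After integration by parts, its contribution is at most $4\pi\rho\|h\|_\infty\int_0^\infty|\hat w'|$. Multiplying by $\phi_l$ and summing over $l$ proves the claim. ∎
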